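# Optimal Lifetimes of Decentralized Shields with Noisy Labels: The Unambiguous Polyhedral Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A centralized shield can be decomposed into communication-free individual shields when all agents compute the same label at every step. Sensor noise breaks this assumption. We determine how long safety can be maintained when each agent sees a continuous reading up to a worst-case error $\varepsilon$, and the agents share random bits. We treat every finite-state shield with closed polyhedral guards whose state the agents can recognize from their observations.

As $\varepsilon\to0$, exactly one of three things happens. Some decentralized shield is safe forever; or none is, but the violation probability can be made to vanish over $\exp(\varepsilon^{-\alpha})$ steps for some $\alpha>0$; or there is a threshold at $\varepsilon^{-\lambda}$ steps, with $\lambda$ rational. One construction is optimal up to a factor $\varepsilon^{-o(1)}$ at every polynomial horizon. It uses a finite table, which we show to exist but do not compute. For one-state shields, $\lambda$ is an integer given by a topological obstruction. With memory it need not be an integer: a two-agent shield with four states has $\lambda=5/2$.

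## 1 Introduction

Reinforcement learning agents try actions before they know the consequences, so safety-critical applications need a separate enforcement mechanism. A shield provides one by restricting the available actions [3, 9]. Melcer, Amato, and Tripakis [16] showed how to split a shield among agents that cannot communicate. Each agent reads a shared label, tracks the shield state, and chooses from its own factor of a *Cartesian* set of safe joint actions. They name environments without shared labels, and continuous environments, as directions left open.

These two difficulties arise together. When labels come from continuous measurements, agents near a label boundary can disagree, however accurate their sensors are. They then combine factors of different Cartesian sets, and the result may be unsafe. In general no shield removes this risk. The question becomes how many steps of training and deployment a shield can survive.

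This paper answers that question for unambiguous polyhedral shields, with bounded noise and shared randomness. The agents play a stochastic game whose strategy sets grow without bound as $\varepsilon\to0$. We reduce this game to one finite system of inequalities whose size does not depend on $\varepsilon$ or on the horizon. Every solution yields a decentralized shield. Conversely, no protocol does substantially better than the best solution, even if the agents pool their information between steps. The trichotomy in the abstract follows, together with the optimal exponent of the violation probability at every polynomial horizon.

We then examine three domains. In lane selection, each spare lane multiplies the worst-case lifetime by about $1/\varepsilon$. The other two have behavior that one-state shields cannot have: a fractional exponent, and a superpolynomial but finite lifetime.

## 2 Related Work

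Shield decomposition has been extended to finite partially observable models [17, 23], to assume-guarantee reasoning [1, 7], and to teams with a communication budget [2]. Imperfect perception has been studied for a single agent [19]. These works construct or certify shields for a given model. To our knowledge, the best lifetime achievable by decentralized shields under small noise has not been determined before.

Topological obstructions to coordination are classical [11, 13], as is the use of random thresholds to make disagreement rare [22]. Closest in spirit are results on multi-player bandits. Bubeck, Budzinski, and Sellke [8] avoid collisions using a random partition with buffer regions, and Liu and Sellke [14] derive lower bounds from a topological obstruction. Their problem has one fixed constraint and no controlled state. Here, actions change the shield state, so present risk must be weighed against the chance of reaching a safer state.

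We borrow several tools. Discounted stochastic games are due to Shapley [20], and their semialgebraic analysis to Bewley and Kohlberg [6]. Lemma 1 is analogous to Solan's stability theorem for perturbed games [21]. Exponentially perturbed scores come from online learning [12] and graph clustering [18]. The topology of coloring complexes is taken from [4, 15].

## 3 Preliminaries

There are $n$ agents with finite action sets $A_i$, and $A=\prod_iA_i$. We write $\Delta(A_i)$ for the distributions on $A_i$, $u_+=\max(u,0)$, and $|\cdot|$ for the maximum norm on $\mathbb R^d$, where $d\ge1$.

Let $L$ be a finite simplicial complex with union $X\subset\mathbb R^d$. Simplices are closed and nonempty. The *carrier* of $x\in X$ is the smallest simplex containing it. Let $b_F$ be the barycenter of $F\in L$. A *chain* is a set $S=\{F_0\subsetneq\dots\subsetneq F_j\}\subseteq L$, with $\dim S=j$ and $\operatorname{top}S=F_j$.

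Every $x\in X$ is uniquely a convex combination $\sum_F\beta_F(x)b_F$ whose support is a chain. The functions $\beta_F$ are piecewise linear, hence Lipschitz. The points with support $S$ form the *cell* of $S$ in the barycentric subdivision, and their carrier is $\operatorname{top}S$.

A space is *$k$-connected* if it is nonempty and every map into it from a sphere of dimension at most $k$ extends to the ball.

We use three standard facts of real algebraic geometry [5].

- A function definable by a first-order formula over the ordered field $\mathbb R$ is semialgebraic.
- Some nonzero polynomial vanishes on the graph of any semialgebraic function.
- As $\varepsilon\to0^+$, a nonnegative semialgebraic function of $\varepsilon$ is either eventually zero or asymptotic to $c\varepsilon^r$, with $c>0$ and $r$ rational.

## 4 Centralized Shielding with Continuous Readings

**Definition 1 (Polyhedral Shield)** *A polyhedral shield has a finite state set $Q$, an initial state $q_0\in Q$, and an absorbing violation state $\bot\notin Q$. Each $q\in Q$ has:*

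- *a nonempty finite simplicial complex $L_q$ in $\mathbb R^d$, whose simplices are called labels and whose union $X_q$ is the set of readings;*
- *nonempty successor sets $\delta_q(F,a)\subseteq Q\cup\{\bot\}$ for $F\in L_q$ and $a\in A$, with $\delta_q(G,a)\supseteq\delta_q(F,a)$ whenever $G\subseteq F$.*

We write $\delta_q(x,a)$ for the successor set at the carrier of $x$. The last condition says that every guard $\{x:q'\in\delta_q(x,a)\}$ is closed. Guards given by finite unions of closed polytopes take this form after triangulation. A joint action is *safe* at a reading or label if $\bot$ is not a successor.

**Definition 2 (Unambiguous Shield)** *A polyhedral shield is unambiguous if $X_{q'}\cap X_{q''}=\emptyset$ whenever distinct states $q',q''\in Q$ are possible successors of the same state.*

This strengthens the condition in [16] so that it survives noise. Disjoint compact sets have positive distance, so for small $\varepsilon$ every agent can track $q$. The agents may still disagree about the label.

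Suppose every label has a safe action. By the Lebesgue number lemma, one controller choosing the whole joint action then stays safe forever under small noise. For such shields, a finite lifetime is a cost of decentralization.

## 5 Decentralized Shielding with Noisy Labels

A step in state $q$ proceeds as follows.

1. The environment, knowing the past, chooses a reading $x\in X_q$ and observations $y_i\in\mathbb R^d$ with $|y_i-x|\le\varepsilon$.
2. The agents receive a fresh shared random seed. Using the seed, $y_i$, and its own history, the individual shield of agent $i$ offers a nonempty subset of $A_i$.
3. Each learner picks an offered action. The environment picks the next state from $\delta_q(x,a)$.

Seeds can be distributed before deployment, provided the environment does not learn them early.

**Problem 1 (Noisy Shield Decomposition)** *Minimize the probability of entering $\bot$ within $H$ steps, in the worst case over environments and learners. Denote the infimum over decentralized shields by $R(\varepsilon,H)$.*

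We first describe what the agents can do in one step, in terms that do not involve $\varepsilon$.

**Definition 3 (Rule and Profile)** *A rule at $q$ is a tuple $\sigma$ of continuous maps $\sigma_i:X_q\to\Delta(A_i)$. It allows the Cartesian set $D_\sigma(x)=\prod_i\operatorname{supp}\sigma_i(x)$. Its profile assigns to each chain $S$ the set*
$$N_\sigma(S)=\bigcup\{\delta_q(x,a):x\text{ in the cell of }S,\ a\in D_\sigma(x)\}.$$

There are finitely many profiles. We fix a *table* containing one rule for each profile that occurs.

Next we assign each state a risk $V(q)\in[0,1]$, with $V(\bot)=1$. For a set of states, $V(N)$ means $\max_{q'\in N}V(q')$. Given a distribution $w_q$ on the profiles at $q$, define the *loss* and *gain*
$$\ell_q(S)=\mathbb E_{N\sim w_q}\big(V(N(S))-V(q)\big)_+,\qquad g_q(F)=\mathbb E_{N\sim w_q}\big(V(q)-V(N(\{F\}))\big)_+.$$

**Definition 4 (Certificate)** *For $\varepsilon,\theta\in(0,1]$ and $K>0$, the pair $(V,w)$ is a certificate with slack $K$ if, for every $q\in Q$ and every chain $S$ in $L_q$,*
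$$\varepsilon^{\dim S}\,\ell_q(S)\le K\big(g_q(\operatorname{top}S)+\theta V(q)\big).\tag{1}$$
*Let $P_K(\varepsilon,\theta)$ be the least value of $V(q_0)$ among these certificates, and put $P=P_1$.*

The minimum exists because the feasible set is compact and contains $V\equiv1$. Informally, the agents need a cell of dimension $j$ with probability about $\varepsilon^j$. Its risk is paid for by progress at its top label, or from an allowance of $\theta V(q)$ per step.

Algorithm 1 turns a certificate into a shield. Let $M$ be the largest number of chains in any $L_q$, and let $C_1\ge1$ be the constant chosen in Appendix A.3. Put
$$\Xi=3+\log H,\quad\Lambda=(d+1)(\Xi+1),\quad\rho=C_1\Lambda\varepsilon,\quad K_0=23M(8C_1\Lambda)^d.$$
Take a certificate $(V,w)$ attaining $P_{1/K_0}(\varepsilon,1/H)$. For each table rule $\sigma$ and label $F$, fix a maximal Cartesian set $D^+_\sigma(F)$ satisfying
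$$D_\sigma(b_F)\subseteq D^+_\sigma(F)\subseteq\{a:V(\delta_q(F,a))\le V(N_\sigma(\{F\}))\}.$$
This set can be grown greedily, as in [16].

> **Algorithm 1** One Step of Agent $i$'s Shield
>
> **Input:** the state $q$ and the observation $y_i$.
>
> **Shared seed:** a table rule $\sigma$ with profile drawn from $w_q$, and variables $\xi_F$, $F\in L_q$, with density proportional to $e^{-u}$ on $[0,\Xi]$. All are independent.
>
> 1. Let $z$ be a nearest point of $X_q$ to $y_i$.
> 2. Compute the scores $s_F(z)=\Lambda\beta_F(z)+\xi_F$.
> 3. Compute $\omega_F(z)=(s_F(z)-\max_Gs_G(z)+\rho)_+$ and $\psi(z)=\sum_F\omega_F(z)b_F\big/\sum_F\omega_F(z)$.
> 4. If some $s_F(z)$ exceeds all other scores by more than $3\rho$, offer the $i$-th factor of $D^+_\sigma(F)$.
> 5. Otherwise, offer the actions with probability at least $1/|A_i|$ under $\sigma_i(\psi(z))$.

Our two main results are proved in Appendices A and B. All constants may depend on the polyhedral shield.

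**Theorem 1** *For every unambiguous polyhedral shield there are $c,C>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) If $2\le H\le e^{c/\varepsilon}$, Algorithm 1 enters $\bot$ within $H$ steps with probability at most*
$$C(\log H)^{d|Q|}\,P(\varepsilon,1/H).$$
*In each step, with probability at least $1-C\varepsilon\log H$, it offers an entire set $D^+_\sigma(F)$.*

*(b) For each $\theta\in(0,1/2]$, there is an environment against which every decentralized shield enters $\bot$ within $H$ steps with probability at least*
$$c\,P(\varepsilon,\theta)-(1-\theta)^H.$$
*This holds for all $H$ and all learners, even if the agents pool their information between steps.*

**Theorem 2 (Lifetime Trichotomy)** *For every unambiguous polyhedral shield, exactly one of the following holds as $\varepsilon\to0$.*

1. *For all small $\varepsilon$, some decentralized shield is safe forever with probability one.*
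2. *For all small $\varepsilon$ no such shield exists, but $R(\varepsilon,\lceil\exp(\varepsilon^{-\alpha})\rceil)\to0$ for some $\alpha>0$.*
3. *There is a rational $\lambda\ge0$ such that $R(\varepsilon,\lceil\varepsilon^{-s}\rceil)$ tends to zero for $0<s<\lambda$ and stays bounded away from zero for $s>\lambda$.*

*In cases 2 and 3 there is a continuous, nonincreasing, piecewise linear function $f$, with finitely many pieces and rational coefficients, such that*
$$R(\varepsilon,\lceil\varepsilon^{-s}\rceil)=\varepsilon^{f(s)+o(1)}\qquad\text{for every }s>0.$$
*Algorithm 1 attains this rate.*

We call $\lambda$ the *lifetime exponent*, and set $\lambda=\infty$ in cases 1 and 2.

## 6 Examples

The propositions in this section are proved in Appendix C.

### 6.1 The Lane Collision Domain

For $\mathcal C\subseteq A$, define the *Cartesian complex*
$$B(\mathcal C)=\Big\{(p_i)\in\prod_i\Delta(A_i):\prod_i\operatorname{supp}p_i\subseteq\mathcal C\Big\}.$$
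It has one face for each nonempty Cartesian subset of $\mathcal C$. Decomposition with shared labels needs only that this complex be nonempty. Under noise, its connectivity matters.

**Proposition 1** *Consider unambiguous polyhedral shields, and let $k\ge1$.*

*(a) If the safe set of every label has a $(k-2)$-connected Cartesian complex, then $\lambda\ge k$.*

*(b) If $|Q|=1$, then $\lambda$ is the supremum of the integers $j$ for which some rule allows only safe actions on all cells of dimension less than $j$. Case 2 does not occur.*

*(c) If $B(\mathcal C)$ is $(k-2)$-connected but not $(k-1)$-connected, then some one-state shield, whose safe sets are $\mathcal C$ and nonempty Cartesian subsets of $\mathcal C$, has $\lambda=k$.*

Suppose $n\ge2$ vehicles must choose distinct lanes among $m\ge n$. Then $B(\mathcal C)$ is homotopy equivalent to a nontrivial wedge of $(m-n)$-spheres [4, Proposition 4.5]. Allow some readings to restrict the team further, to nonempty Cartesian subsets of $\mathcal C$. By (a) and (c), the worst lifetime exponent of such a shield is exactly $m-n+1$.

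More generally, suppose the safe set of each label consists of the proper $m$-colorings of a conflict graph with degeneracy at most $g<m$. Its complex is $(m-g-2)$-connected [15], so $\lambda\ge m-g$.

### 6.2 The Holding Pattern Domain

Two agents each choose *wait* or *go*. Reading sets are intervals, translated to be pairwise disjoint. A vertex inherits the successors of its adjacent edges.

A *test* with outcomes $(u,v)$ is a state with readings in $[0,1]$. Matching actions lead to $u$, and a mismatch leads to $v$. In addition, $\bot$ is a successor if both agents go at $0$, or both wait at $1$.

The domain has four states. The initial state $q_0$ is a test with outcomes $(q_0,h)$. State $r_1$ is a test with outcomes $(h,\bot)$, and $r_2$ is a test with outcomes $(h,r_1)$. The holding state $h$ has readings in $[0,2]$ and the following successors.

| Joint action | On $(0,1)$ | On $(1,2)$ | Additional successor |
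|---|---|---|---|
| Both wait | $h$ | $h$ | $r_2$ at reading $2$ |
| Both go | $h$ | $q_0$ | $\bot$ at reading $0$ |
| Mismatch | $r_1$ | $\bot$ | none |

**Proposition 2** *This shield has lifetime exponent $5/2$.*

For intuition, suppose the team plans to leave $h$ with probability $p$ per step. Readings in $(0,1)$ then cause violations at rate about $p\varepsilon^2$. The reading $2$ causes a violation with probability about $\varepsilon^2/p$ before the team escapes, and visits to $h$ begin at rate about $\varepsilon$. The two rates balance at $p=\sqrt\varepsilon$.

### 6.3 The Exit Domain

Take the same two agents, with readings in $[0,1]$ at $q_0$. If both wait, they stay at $q_0$. If both go, they move to an absorbing safe state with a single, separate reading. A mismatch leads to $\bot$. As in a test, $\bot$ is also a successor if both go at $0$ or both wait at $1$.

**Proposition 3** *This shield is in case 2. It has $P(\varepsilon,\theta)\le\varepsilon$ for all $\theta$, while for $H\ge4$,*
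$$R(\varepsilon,H)\ge\min\Big\{\frac12,\ \frac{\log(\sqrt H/8)}{4\lceil1/\varepsilon\rceil}\Big\}-e^{-\sqrt H}.$$

Thus every shield can be made to fail with constant probability within $e^{O(1/\varepsilon)}$ steps. The example also shows that Theorem 1(a) needs a logarithmic factor.

## 7 Broader Impact and Limitations

Our results show that an accurate model does not, by itself, make decentralized shielding safe under sensor noise. They should not be read as numerical guarantees, since the constants and logarithmic powers may be large.

We do not give an algorithm for finding the table. Deciding which profiles occur includes deciding whether loops contract in a Cartesian complex, the kind of question behind undecidability in wait-free computing [10]. The proof of Theorem 1(a) remains valid for an incomplete table, with $P$ computed from that table. Only optimality is lost.

The model also has restrictions. The upper bound needs a recognizable shield state and seeds hidden from the environment. The lower bound concerns worst-case readings and errors, so a physical system may be easier than its abstraction. We optimize safety, and make no claim about reward.

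## 8 Conclusion & Future Work

For unambiguous polyhedral shields, one finite system of inequalities determines the optimal safety exponents under small noise. They are attained by individual shields that remember only the centralized shield's state. It remains open which rational exponents occur, and what happens when agents can also disagree about that state.

## A Proof of Theorem 1

We first show that slack can be removed at a cost independent of the horizon. We then prove the two bounds.

### A.1 Changing the slack

**Lemma 1** *For $B\ge1$, we have $P_{K/B}(\varepsilon,\theta)\le B^{|Q|}P_K(\varepsilon,\theta)$.*

*Proof.* Take a certificate $(V,w)$ with slack $K$. List $0$ and the values of $V$ as $0=v_0<\dots<v_r=1$, so that $r\le|Q|+1$. Let $\chi$ be the continuous function with $\chi(0)=0$ and slope $B^{r-k}$ on $[v_{k-1},v_k]$. Put $V'=\chi(V)/\chi(1)$. Since $\chi(1)\ge1$, we have $V'\le B^{|Q|}V$. Since $\chi$ is increasing, it commutes with maxima.

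Suppose $V(q)=v_k$ with $k\ge1$, and let $t=B^{r-k}/\chi(1)$. Passing to $V'$ multiplies $V(q)$ and each gain at $q$ by at least $t$. It multiplies each loss by at most $t/B$. Hence (1) holds with slack $K/B$. If $V(q)=0$, then (1) forces all losses at $q$ to vanish, and they still vanish for $V'$. ∎

### A.2 The lower bound

A *move* at $q$ is a pair $(F,y)$ such that some $x\in F$ is within $\varepsilon$ of every $y_i$. The environment can play it by presenting $x$ and $y$. Every state in $\delta_q(F,a)\subseteq\delta_q(x,a)$ is then available as a successor. A *response* $\pi$ is a tuple of maps from observations to individual actions, and $\pi(y)=(\pi_i(y_i))_i$.

**Lemma 2** *Fix $\theta\in(0,1/2]$ and a nonempty finite set of moves at each state. There are a risk function $V$ and, for each $q$, a random response $\pi$ such that every listed move satisfies*
$$\mathbb E_\pi\big(V(\delta_q(F,\pi(y)))-V(q)\big)_+\le\mathbb E_\pi\big(V(q)-V(\delta_q(F,\pi(y)))\big)_++2\theta V(q).\tag{2}$$
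*Moreover, some environment forces a violation within $H$ steps with probability at least $V(q_0)-(1-\theta)^H$, even against agents that pool information between steps.*

*Proof.* Only finitely many responses differ on the listed observations. Consider Shapley's equation, with $V(\bot)=1$:
$$V(q)=(1-\theta)\min_{\text{random }\pi}\ \max_{(F,y)}\ \mathbb E_\pi V(\delta_q(F,\pi(y))).$$
The right side is a contraction of $[0,1]^Q$, so a solution exists. A minimizing random response satisfies (2), because $1/(1-\theta)\le1+2\theta$.

By the minimax theorem, there is a distribution $\mu_q$ on moves with $(1-\theta)\mathbb E_{\mu_q}V(\delta_q(F,\pi(y)))\ge V(q)$ for every response $\pi$. Let the environment draw a fresh move from $\mu_q$ and choose a successor in $\delta_q(F,a)$ of largest risk.

Given the past and all the agents' random bits, their behavior in the current step is some response. Let $\tau$ be the time at which $\bot$ is entered. Then $(1-\theta)^{t\wedge\tau}V(q_{t\wedge\tau})$ is a submartingale. Evaluating it at $t=H$ gives $V(q_0)\le\Pr(\tau\le H)+(1-\theta)^H$. ∎

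*Proof of Theorem 1(b).* Let $Y(F)$ be the set of tuples $y\in(\varepsilon\mathbb Z^d)^n$ for which some $x\in F$ has $|y_i-x|<\varepsilon$ for all $i$. Apply Lemma 2 to all moves $(F,y)$ with $y\in Y(F)$. We show that the resulting $V$ belongs to a certificate with bounded slack.

Fix $q$. For each label $F$, choose $y^F\in Y(F)$ to *maximize* the expected gain on the right of (2), and call this maximum $\Gamma_F$. Then
$$\mathbb E_\pi\big(V(\delta_q(F,\pi(y)))-V(q)\big)_+\le\Gamma_F+2\theta V(q)\qquad\text{for all }y\in Y(F).\tag{3}$$
Choose $x^F\in F$ witnessing $y^F\in Y(F)$, and define the continuous map
$$\Phi(x)=\sum_F\beta_F(x)\,x^F.$$
It sends $b_F$ to $x^F$. By convexity, it sends the cell of any chain $S$ into $\operatorname{top}S$.

For each agent $i$ and grid point $u\in\varepsilon\mathbb Z^d$, put
$$U_{i,u}=\{x\in X_q:|\Phi(x)-u|<\varepsilon\}\setminus\{b_F:y_i^F\ne u\}.$$
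For fixed $i$, these open sets cover $X_q$. Indeed, $b_F$ lies in the set with $u=y_i^F$, and any other $x$ lies in the set of a grid point nearest to $\Phi(x)$. Take a subordinate partition of unity $(\varphi_{i,u})_u$.

Each response $\pi$ now defines a rule $\sigma^\pi$: at $x$, agent $i$ draws $u$ with probability $\varphi_{i,u}(x)$ and plays $\pi_i(u)$. Let $w_q$ be the distribution of its profile. At $b_F$ the rule allows only $\pi(y^F)$, so $g_q(F)=\Gamma_F$.

Let $S$ have dimension $j$ and top label $F$. Let $Y(S)\subseteq Y(F)$ consist of the grid tuples whose entries are all at distance less than $\varepsilon$ from a common point $\Phi(x)$, with $x$ in the cell of $S$. Every action allowed by $\sigma^\pi$ on this cell equals $\pi(y)$ for some $y\in Y(S)$.

The image of the cell lies in the convex hull of $j+1$ points of the bounded set $X_q$. It is therefore covered by $O(\varepsilon^{-j})$ balls of radius $\varepsilon$, each accounting for at most $5^{dn}$ tuples. Thus $|Y(S)|\le C_0\varepsilon^{-j}$, where $C_0\ge1$ depends only on the shield.

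The set $Y(S)$ does not depend on the sampled response. Bounding a maximum by a sum and using (3), we obtain
$$\ell_q(S)\le C_0\varepsilon^{-j}\big(g_q(F)+2\theta V(q)\big).$$
So $(V,w)$ has slack $2C_0$. Lemma 1 gives $P(\varepsilon,\theta)\le(2C_0)^{|Q|}V(q_0)$, and Lemma 2 finishes the proof. ∎

### A.3 The upper bound

Put $\theta=1/H$. Once $C_1$ is fixed, we choose $c$ so that $\rho\le1$ whenever $2\le H\le e^{c/\varepsilon}$. Fix a state $q$ and a true reading $x$, and define the random set
$$\mathcal S=\{F:\omega_F(x)>0\}.$$
Some $\beta_F(x)$ is at least $1/(d+1)$, so the largest score is at least $\Xi+1$. A label with $\beta_F(x)=0$ has score at most $\Xi$, and hence is not in $\mathcal S$. It follows that $\mathcal S$ is a chain of faces of the carrier of $x$, and that $\psi(x)$ lies in its cell. In particular, $\psi$ maps $X_q$ into itself.

**Lemma 3** *If $C_1$ is sufficiently large, the next state $q'$ satisfies $V(q')\le V(N_\sigma(\mathcal S))$, for all observations and all offered actions.*

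*Proof.* Let $z_i$ be the point computed by agent $i$ in line 1, so that $|z_i-x|\le2\varepsilon$. The weights $\omega_F$ are $O(\Lambda)$-Lipschitz and sum to at least $\rho$. Hence $\psi$ is $O(\Lambda/\rho)$-Lipschitz, and $|\psi(z_i)-\psi(x)|=O(1/C_1)$. The table is finite and its rules are uniformly continuous. We can therefore fix $C_1$, independently of $\varepsilon$ and $H$, so that:

- each action's probabilities under $\sigma_i(\psi(z_i))$ and $\sigma_i(\psi(x))$ differ by less than $1/|A_i|$;
- each score varies by at most $\rho$ over the points $x,z_1,\dots,z_n$.

If all agents use line 5, the first property gives $a\in D_\sigma(\psi(x))$. Then
$$q'\in\delta_q(x,a)\subseteq\delta_q(\psi(x),a)\subseteq N_\sigma(\mathcal S).$$

Otherwise, some agent uses line 4 with a label $F$. By the second property, $F$ leads by more than $\rho$ at $x$ and at every $z_k$. Thus $\mathcal S=\{F\}$ and $\psi(z_k)=b_F$ for all $k$. Whichever line each agent uses, $a\in D^+_\sigma(F)$. Hence $V(q')\le V(\delta_q(F,a))\le V(N_\sigma(\{F\}))$. ∎

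Write $p_S=\Pr(\mathcal S=S)$ and $p_F=p_{\{F\}}$. The next lemma bounds the chance of a tie *relative to* the chance of a clear win. This is what lets gains pay for losses at every reading.

**Lemma 4** *For every chain $S$ and every $F\in S$, we have $p_S\le(8\rho)^{\dim S}(e^3p_F+\theta)$.*

*Proof.* All scores are evaluated at $x$, and they are independent. For every label $G$ and real $t$,
$$\Pr(|s_G-t|<\rho)\le8\rho\Pr(s_G\le t+2).$$
Indeed, the density of $s_G$ is at most $2$, so the left side is at most $4\rho$. If it is nonzero, then $\Lambda\beta_G(x)<t+1$, and so $\Pr(s_G\le t+2)\ge\Pr(\xi_G\le1)\ge1/2$.

Put $W(t)=\prod_{G\ne F}\Pr(s_G\le t+2)$. Given $s_F=t$, the event $\mathcal S=S$ requires $|s_G-t|<\rho$ for $G\in S\setminus\{F\}$, and $s_G\le t+2$ for $G\notin S$. Therefore
$$p_S\le(8\rho)^{\dim S}\,\mathbb EW(s_F).$$

If all other scores are at most $s_F-1$, then $\mathcal S=\{F\}$. Hence $p_F\ge\mathbb EW(s_F-3)$. For $0\le u\le\Xi-3$, the density of $\xi_F$ at $u$ is $e^3$ times its density at $u+3$. Also $\Pr(\xi_F>\Xi-3)\le e^{3-\Xi}=\theta$. Shifting the variable of integration gives
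$$\mathbb EW(s_F)\le e^3\,\mathbb EW(s_F-3)+\theta\le e^3p_F+\theta.\qquad∎$$

*Proof of Theorem 1(a).* The reading is chosen before the seed, and $\sigma$ is independent of $\mathcal S$. By Lemma 3,
$$\mathbb EV(q')-V(q)\le\sum_Sp_S\,\ell_q(S)-\sum_Fp_F\,g_q(F).\tag{4}$$
Let $F=\operatorname{top}S$. Lemma 4 and inequality (1), with slack $1/K_0$, give
$$p_S\,\ell_q(S)\le\frac{(8C_1\Lambda)^d}{K_0}(e^3p_F+\theta)\big(g_q(F)+\theta V(q)\big)\le\frac{p_F\,g_q(F)+\theta V(q)}{M}.$$
The last step uses $g_q(F)\le V(q)$ and $e^3+2<23$. There are at most $M$ chains, so (4) yields
$$\mathbb EV(q')\le(1+\theta)V(q).\tag{5}$$
Since $\bot$ is absorbing and $V(\bot)=1$, the violation probability is at most $(1+\theta)^HV(q_0)\le eV(q_0)$. By Lemma 1, $V(q_0)\le K_0^{|Q|}P(\varepsilon,1/H)$. As $K_0=O((\log H)^d)$, the stated bound follows.

Finally, all agents use line 4 with the same label if the leading score at $x$ wins by more than $5\rho$. The scores are independent with bounded densities, so this fails with probability $O(\rho)=O(\varepsilon\log H)$. ∎

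## B Proof of Theorem 2

There are finitely many profiles, so $P$ is semialgebraic on $(0,1]^2$. A certificate at $\theta$ with slack $1$ is a certificate at $\theta/B$ with slack $B$. Lemma 1 and monotonicity therefore give
$$P(\varepsilon,\theta)\le P(\varepsilon,\theta/B)\le B^{|Q|}P(\varepsilon,\theta)\qquad(B\ge1).\tag{6}$$

**The zero case.** Suppose $P(\varepsilon,1)=0$ for all small $\varepsilon$. By (6) and Lemma 1, Algorithm 1 with $H=2$ has $V(q_0)=0$. Run it indefinitely. By (5), the expected risk stays zero, so case 1 holds.

From now on, suppose $P(\varepsilon,1)>0$ for all small $\varepsilon$. Theorem 1(b), with $\theta=1/2$ and $H$ large, shows that no shield is safe forever.

**The function $f$.** For rational $s\ge0$, the function $\varepsilon\mapsto P(\varepsilon,\varepsilon^s)$ is semialgebraic and eventually positive. Thus
$$P(\varepsilon,\varepsilon^s)\sim c_s\varepsilon^{f(s)}\qquad\text{with }c_s>0,\ f(s)\ge0.$$
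By (6), $f$ is nonincreasing and $|Q|$-Lipschitz. Extend it continuously to $[0,\infty)$. Monotonicity gives $P(\varepsilon,\varepsilon^s)=\varepsilon^{f(s)+o(1)}$ for every real $s\ge0$.

Take a nonzero polynomial in $(\varepsilon,\theta,P)$ that vanishes on the graph of $P$, and substitute $\theta=\varepsilon^s$ with $s$ rational. Its terms of lowest order must cancel. So two distinct monomials $\varepsilon^i\theta^jP^k$ and $\varepsilon^{i'}\theta^{j'}P^{k'}$ satisfy
$$(i-i')+(j-j')s+(k-k')f(s)=0.$$
The possibility $k=k'$ accounts for finitely many $s$. By continuity, the whole graph of $f$ lies in a finite union of nonvertical rational lines. It can change lines only at their finitely many intersections. This gives the claimed form of $f$. Its last piece is a constant $r\ge0$, since $f$ is nonnegative and nonincreasing.

**Polynomial horizons.** Let $H=\lceil\varepsilon^{-s}\rceil$ with $s>0$. By Theorem 1(a) and (6), Algorithm 1 has violation probability at most $\varepsilon^{f(s)+o(1)}$. For rational $s'\in(0,s)$, Theorem 1(b) with $\theta=\varepsilon^{s'}$ gives
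$$R(\varepsilon,H)\ge cP(\varepsilon,\varepsilon^{s'})-\exp(-\varepsilon^{s'-s})=\Omega(\varepsilon^{f(s')}).\tag{7}$$
Letting $s'$ increase to $s$ proves that $R(\varepsilon,H)=\varepsilon^{f(s)+o(1)}$.

**The case $r=0$.** The first zero $\lambda$ of $f$ is rational. For $0<s<\lambda$, we have $f(s)>0$, so $R\to0$. For $s>\lambda$, apply (7) with $\lambda<s'<s$. This is case 3.

**The case $r>0$.** Put $P^*(\varepsilon)=\sup_\theta P(\varepsilon,\theta)$. The function
$$\theta^*(\varepsilon)=\sup\{\theta\in(0,1]:P(\varepsilon,\theta)\ge P^*(\varepsilon)/2\}$$
is positive and semialgebraic. For a large enough integer $s$, we therefore have $f(s)=r$ and $\varepsilon^s<\theta^*(\varepsilon)$ for small $\varepsilon$. Hence $P^*(\varepsilon)\le2P(\varepsilon,\varepsilon^s)=O(\varepsilon^r)$.

Theorem 1(a) now gives $R(\varepsilon,H)=O(\varepsilon^r(\log H)^{d|Q|})$ for $2\le H\le e^{c/\varepsilon}$. Case 2 follows with any positive $\alpha<\min\{1,r/(d|Q|)\}$.

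Cases 1 and 2 exclude each other by definition. Case 3 excludes both, because $R$ is nondecreasing in $H$. ∎

## C Proofs for the Example Domains

### C.1 Proof of Proposition 1

Suppose each state has a rule that allows only safe actions on cells of dimension less than $k$. Use these rules, and set $V=\min\{1,\varepsilon^k/\theta\}$ throughout $Q$. Losses vanish on those cells, and (1) holds on all others. So $P\le\varepsilon^k/\theta$, which gives $\lambda\ge k$.

**(a)** We construct such a rule by induction on the dimension of cells. Let $\mathcal C_F$ be the safe set of $F$, so that $\mathcal C_G\subseteq\mathcal C_F$ for $G\subseteq F$. Send $b_F$ to any point of $B(\mathcal C_F)$. The boundary of a cell of dimension $1\le j\le k-1$ with top label $F$ is then already mapped into $B(\mathcal C_F)$. By $(k-2)$-connectivity, the map extends over the cell within $B(\mathcal C_F)$. On higher cells, extend within the convex set $\prod_i\Delta(A_i)$.

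**(b)** Let $\kappa$ be the stated supremum. If it is infinite, some rule is safe everywhere, so $P=0$ and case 1 holds.

Otherwise $\lambda\ge\kappa$ by the first paragraph, and every profile contains $\bot$ on some chain of dimension at most $\kappa$. In any certificate, one such chain has this property with probability at least $1/M$. All gains vanish because $|Q|=1$. Thus $v=V(q_0)$ satisfies $\varepsilon^\kappa(1-v)\le M\theta v$. It follows that $f(\kappa)=0$, so $\lambda=\kappa$.

**(c)** Let $X$ be a $k$-simplex. Choose a map $\gamma:\partial X\to B(\mathcal C)$ that does not extend to $X$. By simplicial approximation, we may take it to be piecewise linear.

Declare the safe set to be $\prod_i\operatorname{supp}\gamma_i(x)$ for $x\in\partial X$, and $\mathcal C$ in the interior. The unsafe region of each action is a closed polyhedron. Let $q_0$ always be a successor, and add $\bot$ for unsafe actions. After triangulation this is a one-state polyhedral shield. Nonempty Cartesian sets have convex complexes, so (a) gives $\lambda\ge k$.

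An everywhere safe rule would map $X$ into $B(\mathcal C)$. Its restriction to $\partial X$ would be homotopic to $\gamma$ by linear interpolation, so $\gamma$ would extend. Hence no such rule exists. As all cells have dimension at most $k$, part (b) gives $\lambda\le k$. ∎

### C.2 Proof of Proposition 2

A *switching rule* has both agents wait on the left and both go on the right, with a continuous transition inside a specified interval.

**A certificate.** Let $\theta=\varepsilon^s$ with $0<s<5/2$, and let $\varepsilon$ be small. Set
$$V(q_0)=\varepsilon^{5/2}/\theta,\quad V(h)=V(q_0)+\varepsilon^{3/2},\quad V(r_1)=V(h)+\varepsilon,\quad V(r_2)=V(h)+\varepsilon^2.$$
At each test, switch inside $(1/2,1)$. At $h$, switch inside $(1/2,1)$ with probability $\sqrt\varepsilon$, and otherwise wait everywhere. The following table covers every cell with positive loss.

| State and cell | Left side of (1), at most | Right side, at least |
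|---|---|---|
| $q_0$, $(1/2,1)$ | $\varepsilon\cdot\varepsilon^{3/2}$ | $\theta V(q_0)=\varepsilon^{5/2}$ |
| $r_1$, $(1/2,1)$ | $\varepsilon$ | gain $\varepsilon$ |
| $r_2$, $(1/2,1)$ | $\varepsilon\cdot\varepsilon$ | gain $\varepsilon^2$ |
| $h$, $(1/2,1)$ | $\varepsilon\cdot\sqrt\varepsilon\cdot\varepsilon$ | $\theta V(h)\ge\varepsilon^{5/2}$ |
| $h$, $\{2\}$ | $\varepsilon^2$ | gain $\sqrt\varepsilon\cdot\varepsilon^{3/2}$ |

Hence $\lambda\ge5/2$.

**Optimality.** Put $\theta=\varepsilon^{5/2}$. If $\lambda>5/2$, there are certificates with slack $1$ and $V(q_0)=o(1)$. We derive a contradiction.

By continuity, a rule that never allows a mismatch must wait everywhere or go everywhere. At a test $q$ with outcomes $(u,v)$, every profile therefore contains $v$ or $\bot$ on one of the five cells. If $V(v)>V(q)$, each gain is at most $(V(q)-V(u))_+$. Summing (1) over the cells gives
$$\varepsilon\,(V(v)-V(q))_+\le5\big((V(q)-V(u))_++\theta V(q)\big).$$
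Apply this to $q_0$, then $r_1$, then $r_2$. We obtain $\eta:=(V(h)-V(q_0))_+=o(\varepsilon^{3/2})$, so that $V(h)=o(1)$, and then
$$V(r_1)-V(h)=\Omega(\varepsilon),\qquad V(r_2)-V(h)=\Omega(\varepsilon^2).$$

At $h$, draw a table rule according to $w_h$. Let $p$ be the probability that it allows only (go, go) at one or both of the readings $3/2$ and $2$. Gains vanish at labels contained in $[0,1]$, and are at most $\eta p$ at the other labels. Each rule counted by $p$ has at least one of two properties.

- It allows a mismatch in $[0,1]$, or goes at $0$. Its loss on the corresponding cell is $\Omega(\varepsilon)$. By (1), such rules have total probability $O(\theta V(h)/\varepsilon^2)=o(\sqrt\varepsilon)$.
- It allows a mismatch in $(1,2]$. Its loss on the corresponding cell is $1-o(1)$. Such rules have total probability $O((\eta p+\theta)/\varepsilon)=o(\sqrt\varepsilon)$.

Thus $p=o(\sqrt\varepsilon)$. Every rule not counted by $p$ permits $r_2$ or $\bot$ at reading $2$. Inequality (1) at that vertex gives
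$$(1-p)\,\Omega(\varepsilon^2)\le\eta p+\theta=o(\varepsilon^2),$$
which is a contradiction. ∎

### C.3 Proof of Proposition 3

Give the absorbing safe state risk $0$, set $V(q_0)=\varepsilon$, and switch inside $(0,1/2)$. The only positive loss is on that cell, whose top label has gain $\varepsilon$. Hence $P\le\varepsilon$, which excludes case 3.

For the lower bound, let $m=\lceil1/\varepsilon\rceil$ and $x_k=k/m$. Apply Lemma 2 to the observation pairs $(x_k,x_k)$ and $(x_{k+1},x_k)$, each with the carrier of $x_k$ as its label. Suppose $v=V(q_0)\le1/2$. Inequality (2) gives, for each move,
$$\Pr(\bot\text{ is a successor})\le2v\big(\Pr(\text{both go})+2\theta\big).$$

Let $u_{2k}$ and $u_{2k+1}$ be the probabilities that agents 1 and 2, respectively, go on observing $x_k$. Consecutive terms belong to a common move, and a mismatch leads to $\bot$. Therefore
$$u_{j+1}+2\theta\le(1+2v)(u_j+2\theta).$$
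At reading $0$ there is no gain, so $u_0\le2\theta$. At reading $1$, waiting permits $\bot$, so $1-u_{2m}\le u_{2m}+2\theta$. Combining these inequalities,
$$1\le2(u_{2m}+2\theta)\le8\theta(1+2v)^{2m}\le8\theta e^{4vm}.$$
In all cases, then, $v\ge\min\{1/2,\ \log(1/(8\theta))/(4m)\}$. Taking $\theta=H^{-1/2}$ in Lemma 2 gives the stated bound. It is positive for large $H$, which excludes case 1. ∎
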